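# How Many Different Models Does SVD-Based Weight Pruning Produce? A Sharp Width-Free Count

Claude

*Autonomous unpublished manuscript*

## Abstract

SVD-based weight pruning turns one network into a family of networks, one for each clipping rate. We ask how many members of this family can be pairwise more than $\varepsilon$ apart. For a normalized Lipschitz network with $m$ pruned stages in series, the number is bounded independently of the width and of the singular values, and we determine its worst case. For fixed $m$ it is asymptotic to $\varepsilon^{-2}(\frac2\pi\ln\frac1\varepsilon)^{2m-2}/((m-1)!)^2$. For fixed $\varepsilon$ it is subexponential in depth: its logarithm is asymptotic to $\pi\sqrt{2m\ln(\sqrt2/\varepsilon)}$. One variational formula gives the exponent in all intermediate regimes, and linear networks already attain these bounds. For an $L$-layer linear-attention in-context learner pruned at layer $k$, the exact order is $\varepsilon^{-2}(\ln\frac1\varepsilon)^{2(3^{L-k+1}-1)}$, which separates shallow from deep layers. Finally, we give a derivative-free search for the clipping rate whose worst-case number of evaluations is asymptotically optimal for fixed $m$, including the constant.

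## 1 Introduction

Truncating the singular value decomposition (SVD) of a Transformer's weights can improve its predictions [2]. Yao, Hu, Yang and Liu [1] study this effect for in-context learning (ICL). They truncate all matrices of an attention or MLP module at one common clipping rate, and find that performance varies more steadily with the rate in deep layers than in shallow ones. Their algorithm picks the best of eight preset rates, and they leave the cost of this search as an open problem.

A module of width 4096 has thousands of possible ranks. Whether a short list can represent them depends on how many really give different models. We study this from three sides.

**How many models are there (Q1)?** Theorems 1 and 2 give matching upper and lower bounds. The main tool is Lemma 1. We view an activation as a function of the clipping level, and show that one truncation multiplies its Sobolev seminorm of order $s$ by at most $\sec(\pi s)$.

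**Does the position of the pruned layer matter (Q2)?** In the linear-attention model of [1] it does. Theorem 3 gives the exact order for every position.

**How should one search (Q3)?** One forward pass certifies which lower ranks can be skipped. Theorem 4 shows that the resulting search is asymptotically optimal.

### 1.1 Related Works

**Model compression.** The ranks in [1, 2] are chosen by validation, and nested families of low-rank submodels are studied in [3]. These works concern the quality of the truncated models. We know of no earlier count of the distinguishable ones.

**Triangular truncation and Hilbert transforms.** For two linear stages, Theorem 1(a) is a form of the classical logarithmic growth of triangular truncation, which is closely related to the Rademacher–Menshov inequality [4]. Its constant $1/\pi$ is due to Angelos, Cowen and Narayan [5]. We obtain the sharp constant at every depth and allow nonlinear maps between stages. Lemma 1(a) adapts the Helson–Szegő argument on the angle between past and future [6]; its scalar case is classical. Our examples use the known diagonalization of Hilbert transforms on intervals [7].

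**Quantum ordered search.** A truncation at an unknown rank acts like a query to ordered search in the bomb model of Lin and Lin [8]. They show that bomb complexity has the order of the squared quantum query complexity. For ordered search the latter is $\Theta(\log n)$ [9], and for exact algorithms Carolan and Childs [11] recently attained the adversary value $(1+o(1))\frac1\pi\ln n$ [9, 10]. These results account for the order $\log^2n$ of the depth at which a *linear* network can produce $n$ nearly orthonormal outputs. Theorem 2 gives the leading constant, covers separations that decay at any rate, and holds for nonlinear networks. Our construction borrows the ideas of repeated small rotations [8] and translation invariance [12].

## 2 SVD-Based Weight Pruning Produces Few Different Models

Write $\mathbf W(r)$ for the rank-$r$ SVD truncation of $\mathbf W$, with ties broken once and for all. Then
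$$\mathbf W(r)=P(r)\mathbf W,$$
where $P(r)$ projects onto the first $r$ left singular vectors. These projections increase with $r$. Two examples show why this matters.

**Example 1 (one matrix).** Let $\|\mathbf W\|\le1$ and $\|v\|\le1$. The increments of $r\mapsto\mathbf W(r)v$ are orthogonal, so their squared norms sum to at most 1. Hence at most $\lceil\varepsilon^{-2}\rceil$ ranks give outputs pairwise more than $\varepsilon$ apart.

**Example 2 (magnitude pruning).** No width-free bound holds for entrywise pruning. Take the normalized $d\times d$ Sylvester–Hadamard matrix and $v=\mathbf 1/\sqrt d$. Perturb the magnitudes slightly so that pruning removes the negative entries of row 2, then its positive entries, then the negative entries of row 3, and so on. The output passes close to $e_1+e_i/2$ for every $i\ge2$. This gives $d-1$ outputs pairwise more than $0.7$ apart, where Example 1 allows three.

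With several matrices in series, the input to each truncation itself depends on the rank, and orthogonality is lost. Applying Example 1 stage by stage multiplies the counts. We show that the true growth is much slower.

## 3 Theoretical Analysis Results

Section 3.1 fixes the model. Sections 3.2–3.4 answer Q1–Q3 in turn. All proofs are in the Appendix.

### 3.1 Preliminaries

**Pruning chains.** A *chain* of depth $m$ with $n$ levels consists of:

- real separable Hilbert spaces $E_0,\dots,E_m$ and an input $u_0\in E_0$ with $\|u_0\|\le1$;
- 1-Lipschitz maps $\phi_j:E_{j-1}\to E_j$ with $\phi_j(0)=0$;
- orthogonal projections $P_j(1)\le\dots\le P_j(n)$ on $E_j$, for $1\le j\le m$.

Its activations at level $i$ are
$$u_0(i)=u_0,\qquad u_j(i)=P_j(i)\,\phi_j(u_{j-1}(i)).$$
Levels are candidate clipping rates, ordered by increasing retained rank. Any subset of the levels again forms a chain.

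**The count.** Vectors are *$\varepsilon$-separated* if their pairwise distances exceed $\varepsilon$. Let $K_m(\varepsilon)$ be the largest $n$ for which some chain of depth $m$ has $\varepsilon$-separated outputs $u_m(1),\dots,u_m(n)$. We also use the quadratic variation
$$S_j=\sum_{i=2}^n\|u_j(i)-u_j(i-1)\|^2.$$

**Transformers as chains.** A residual stream is a direct summand on which the projections are the identity. Matrices applied in parallel share a stage, and unpruned layers are absorbed into the $\phi_j$ or a final readout. Thus an attention module (query, key and value, then output) has $m=2$. So does an MLP module (up and gate, then down).

Biases are carried by an extra constant coordinate. A map that is Lipschitz only on a ball containing the activations is first composed with the projection onto that ball. After rescaling, $\varepsilon$ is measured relative to the input norm times the product of the Lipschitz constants. Taking $E_j$ to be an $L^2$ space over prompts makes all distances root-mean-square distances between models.

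### 3.2 The Number of Distinguishable Pruned Models

Call $V:\mathbb R\to E$ *regular* if it has compact support and is Lipschitz on each of finitely many intervals covering $\mathbb R$. For $0<s<\frac12$ put
$$\omega_V(h)=\|V-V(\cdot-h)\|_{L^2},\qquad [V]_s^2=\int_0^\infty\omega_V(h)^2\,\frac{dh}{h^{1+2s}}.$$
The seminorm is finite for regular $V$. Composition with a 1-Lipschitz map increases neither quantity, so only truncations need analysis.

**Lemma 1 (The effect of a single truncation).** *Let $\mathcal P(t)=\sum_kQ_k\mathbf 1\{t\ge t_k\}$, where the $Q_k$ are finitely many mutually orthogonal projections summing to $I$. Let $V$ be regular and $U(t)=\mathcal P(t)V(t)$. Then, for $0<s<\frac12$ and $\delta>0$,*

*(a)* $\ [U]_s\le\sec(\pi s)\,[V]_s$;

*(b)* $\ \displaystyle\omega_U(\delta)\le2\sup_{0<h\le\delta}\omega_V(h)+\frac{\sqrt\delta}{\pi}\int_\delta^\infty\omega_V(h)\,h^{-3/2}\,dh$.

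Iterating part (b) settles fixed depth. Put $c_m=1/(\pi^{m-1}(m-1)!)$.

**Theorem 1 (The count at fixed depth).** *Fix $m\ge1$.*

*(a) The supremum of $\sqrt{S_m}$ over chains with $n$ levels is $(1+o(1))\,c_m(\ln n)^{m-1}$ as $n\to\infty$.*

*(b) As $\varepsilon\to0$,*
$$K_m(\varepsilon)\sim\frac1{((m-1)!)^2\,\varepsilon^2}\Big(\frac2\pi\ln\frac1\varepsilon\Big)^{2m-2}.$$

Iterating part (a) settles all depths on the logarithmic scale.

**Theorem 2 (The count at every depth).** *For $0<\varepsilon<\sqrt2$, let $A=\ln(\sqrt2/\varepsilon)$ and*
$$\Lambda=\Lambda(m,A)=\min_{0<s<1/2}\frac{m\ln\sec(\pi s)+A}{s}.$$
*Then $\ln K_m(\varepsilon)\le\Lambda+\frac{\ln2}{2A}$. In particular, $K_m(\varepsilon)\le e^{\Lambda+1}$ for $\varepsilon\le1$. Moreover, for every $\varepsilon_0<\sqrt2$,*
$$\ln K_m(\varepsilon)=(1+o(1))\,\Lambda\qquad\text{as }\Lambda\to\infty,$$
*uniformly over $m\ge1$ and $\varepsilon\le\varepsilon_0$.*

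The lower bounds use linear chains, and these come from actual SVD truncation.

**Lemma 2 (Realization by matrices).** *Suppose a chain with linear maps $\phi_j$ has $n$ $\varepsilon$-separated outputs. Then there are square matrices $\mathbf W_1,\dots,\mathbf W_m$ of size $2n^2$ and a vector $v$, all of norm at most 1, such that the vectors $\mathbf W_m(r)\cdots\mathbf W_1(r)v$, for $r=n,2n,\dots,n^2$, are $\varepsilon$-separated. The matrices can have distinct singular values and condition numbers arbitrarily close to 1.*

**Remark 1 (Answer to Q1).** For one attention or MLP module, the count is at most $(\frac4{\pi^2}+o(1))\,\varepsilon^{-2}\ln^2(1/\varepsilon)$ at any width. For fixed $\varepsilon$ and growing depth, $\ln\sec x\sim x^2/2$ gives
$$\ln K_m(\varepsilon)\sim\pi\sqrt{2m\ln(\sqrt2/\varepsilon)}.$$
Equivalently, asymptotically $\ln^2n/(2\pi^2\ln(\sqrt2/\varepsilon))$ stages are necessary and sufficient to separate $n$ clipping rates. Nonlinearities do not change any of the leading terms in Theorems 1 and 2.

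### 3.3 Shallow and Deep Layers in Linear Attention

The model of [1] starts from a prompt $\mathbf H^0=[\mathbf h_1,\dots,\mathbf h_{N+1}]$, whose last column is the query, and iterates
$$\mathbf H^t=\mathbf H^{t-1}+\mathbf W_V^t\mathbf H^{t-1}\mathbf M(\mathbf W_K^t\mathbf H^{t-1})^T\mathbf W_Q^t\mathbf H^{t-1},\qquad \mathbf M=\mathrm{diag}(\mathbf I_N,0).\tag{1}$$
Assume that the prompt and all weights have spectral norm at most 1. Truncate the three matrices of layer $k$ to a common rank. Let $K_{L,k}(\varepsilon)$ be the largest number of ranks whose final query tokens $\mathbf h^L_{N+1}$ are $\varepsilon$-separated, over all widths, shot numbers, weights and prompts.

**Theorem 3 (The count by position of the pruned layer).** *For $1\le k\le L$, as $\varepsilon\to0$,*
$$K_{L,k}(\varepsilon)=\Theta\Big(\varepsilon^{-2}\big(\ln\tfrac1\varepsilon\big)^{2(3^{L-k+1}-1)}\Big),$$
*with constants depending only on $L$.*

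**Remark 2 (Answer to Q2).** Counting back from the last layer, the powers of the logarithm are $4,16,52,\dots$. This gives a precise worst-case meaning to the observation in [1] that deep pruning is steadier. The normalization differs from that of Section 3.1, because a prompt of spectral norm 1 can have unbounded Frobenius norm. Here even the three projections of one layer act in series.

### 3.4 Application: Searching for the Clipping Rate

Let the validation score be a 1-Lipschitz function of the output $u_m$. We seek a level whose score is within $\varepsilon$ of the best. For $b<a$ define
$$\mathrm{Drop}(a,b)=\sum_{j=1}^m\|(I-P_j(b))\,u_j(a)\|^2.$$
This is a tail sum of squared activation coefficients in the singular bases. One forward pass over the validation set at level $a$ therefore gives it for every $b$.

**Algorithm 1 (Search by discarded energy).**

1. Start at the highest level, $a=n$.
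2. Run level $a$ and record its score.
3. If some $b<a$ has $\mathrm{Drop}(a,b)>\varepsilon^2$, replace $a$ by the largest such $b$ and go to step 2.
4. Return the best level visited.

**Theorem 4 (The cost of the search).** *Algorithm 1 returns a level whose score is within $\varepsilon$ of the best. For fixed $m$ and $\varepsilon\to0$, it uses at most $(1+o(1))K_m(\varepsilon)$ passes, uniformly over chains. For fixed $\varepsilon$ and $m\to\infty$, it uses $\exp(O(\sqrt{m\ln m}))$ passes.*

*Conversely, consider a deterministic procedure with the same accuracy guarantee that learns about the score only by evaluating candidate levels. It needs at least $K_m(\varepsilon)-1$ evaluations in the worst case, even if it knows the chain.*

## 4 Conclusion and Limitation

The number of distinguishable SVD-pruned models is governed by the number of truncations in series and by the accuracy, at any width. We determined this number, its dependence on layer position in linear attention, and the resulting search cost.

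The results are worst-case statements, and we report no experiments. Products of Lipschitz constants can be very large in trained models, and the constants in Theorem 3 deteriorate quickly with $L$. Theorem 4 covers scores such as cross-entropy or ramp loss, but not raw accuracy. Two questions remain: (i) how much spectral decay reduces the count, and (ii) whether the factor $\sqrt{\ln m}$ in Theorem 4 can be removed.

## A Omitted Proofs

We write $\hat f(\tau)=\int f(t)e^{-\mathrm i\tau t}dt$, complexifying the Hilbert space when needed. The Hilbert transform is
$$\mathcal Hf(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(y)}{y-x}\,dy.$$
On $L^2(\mathbb R)$ it is skew-adjoint, commutes with translations and positive dilations, and satisfies $\mathcal H^2=-I$.

### A.1 Proof of Lemma 1

**Part (a).** For regular $f,g$, set
$$B(f,g)=\int_0^\infty\langle f-f(\cdot-h),\,g\rangle_{L^2}\,\frac{dh}{h^{1+2s}}.$$
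Translations are isometries, so $B(f,f)=\frac12[f]_s^2$. We use the standard integral
$$\int_0^\infty(1-e^{-\mathrm i\tau h})\frac{dh}{h^{1+2s}}=\kappa\,|\tau|^{2s}e^{\mathrm i\pi s\,\mathrm{sgn}\,\tau},\qquad\kappa=\frac{\Gamma(1-2s)}{2s}.$$
Its real part, with Plancherel and Tonelli, gives
$$[f]_s^2=\frac{\kappa\cos\pi s}{\pi}\int|\tau|^{2s}\|\hat f\|^2d\tau.$$
The same integral with absolute values inside is a finite multiple of $|\tau|^{2s}$. So Fubini applies to $B$, and
$$|B(f,g)|\le\frac\kappa{2\pi}\int|\tau|^{2s}\|\hat f\|\,\|\hat g\|\,d\tau\le\frac{[f]_s[g]_s}{2\cos\pi s}.$$
For $h>0$, the vector $U(t)-U(t-h)$ lies in the range of $\mathcal P(t)$, so it is orthogonal to $V(t)-U(t)$. Hence
$$\tfrac12[U]_s^2=B(U,U)=B(U,V)\le\frac{[U]_s[V]_s}{2\cos\pi s}.$$

**Part (b).** Write
$$U(t)-U(t-\delta)=\mathcal P(t-\delta)\big(V(t)-V(t-\delta)\big)+\big(\mathcal P(t)-\mathcal P(t-\delta)\big)V(t).$$
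It follows that
$$\omega_U(\delta)\le\omega_V(\delta)+J,\qquad J^2=\sum_k\int_{t_k}^{t_k+\delta}\|Q_kV(t)\|^2dt.\tag{2}$$
Put $f(x)=\sum_kQ_kV(x+t_k)$. By orthogonality, $J=\|f\|_{L^2(0,\delta)}$ and $\omega_f=\omega_V$.

Let $\psi(y)=4\sin^2(y/2)$. Then
$$\omega_f(h)^2=\frac1{2\pi}\int\psi(\tau h)\|\hat f\|^2d\tau,\qquad \frac1{2\pi}\int\frac{\psi(\tau h)}{\tau^2}d\tau=h.$$
By Cauchy–Schwarz,
$$\frac1{2\pi}\int\psi(\tau h)\frac{\|\hat f(\tau)\|}{|\tau|}d\tau\le\sqrt h\,\omega_f(h).\tag{3}$$
Define $\chi(x)=\frac1\pi\int_{|x|}^\infty\psi(y)y^{-2}dy$, so that $\chi(0)=1$, and let $\hat g(\tau)=\chi(\delta\tau)\hat f(\tau)$. Multiply (3) by $h^{-2}$ and integrate over $h>\delta$ to get
$$\|g\|_\infty\le\frac1{2\pi}\int\chi(\delta\tau)\|\hat f\|\,d\tau\le\frac1\pi\int_\delta^\infty\omega_f(h)\,h^{-3/2}dh.$$
Next,
$$(1-\chi(x))^2\le\min(1,x^2/\pi^2)\le\frac1{|x|}\int_0^{|x|}\psi(y)\,dy=2\Big(1-\frac{\sin x}x\Big).$$
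For $|x|\le\pi$ the middle inequality follows from $\psi(y)\ge4y^2/\pi^2$. For $|x|>\pi$ the right side exceeds 1. Therefore
$$\|f-g\|_{L^2}^2\le\delta^{-1}\int_0^\delta\omega_f(h)^2dh.$$
Insert $J\le\|f-g\|_{L^2}+\sqrt\delta\,\|g\|_\infty$ into (2). ∎

### A.2 Proof of Theorem 1

**Upper bounds.** Let $I_i=[\frac{i-1}n,\frac in)$. Define $\mathcal P_j(t)$ to be $0$ for $t<0$, $P_j(i)$ on $I_i$, and $I$ for $t\ge1$. Given a regular scalar function $\rho$ equal to 1 on $[0,1)$, set
$$U_0(t)=\rho(t)u_0,\qquad U_j(t)=\mathcal P_j(t)\,\phi_j(U_{j-1}(t)).\tag{4}$$
Each $U_j$ is regular and equals $u_j(i)$ on $I_i$. Write $\omega_j=\omega_{U_j}$. Then $S_m\le n\,\omega_m(1/n)^2$.

Take $\rho=1$ on $[0,2]$, zero outside $[-1,3]$, and linear in between. Then $\omega_0(h)\le\sqrt2h$. Since $\|U_j(t)\|\le\rho(t)$, also $\omega_j\le4$.

At the first stage, $\phi_1(U_0(t))$ is constant on $[0,2]$. So (2) gives $\omega_1(\delta)\le\sqrt2\delta+\sqrt\delta$ for $\delta\le1$.

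For $\ell\ge0$ put $a_j(\ell)=e^{\ell/2}\omega_j(e^{-\ell})$. Then $a_1(\ell)\le1+\sqrt2e^{-\ell/2}$, and Lemma 1(b) gives
$$a_{j+1}(\ell)\le\frac1\pi\int_0^\ell a_j(x)\,dx+2\sup_{x\ge0}e^{-x/2}a_j(\ell+x)+\frac8\pi.$$
By induction, $a_j(\ell)\le c_j\ell^{j-1}+O_j((1+\ell)^{j-2})$ for $j\ge2$. Taking $\ell=\ln n$ proves the upper bound in (a).

If the outputs are $\varepsilon$-separated, then $(n-1)\varepsilon^2\le S_m$. Solving for $n$ proves the upper bound in (b).

**Lower bounds.** Let $\mathcal H_0$ be the compression of $\mathcal H$ to $L^2(0,1)$, and let $\lambda(x)=\ln\frac{1-x}x$. For $-\frac12<z<0$, the substitution $v=(1-y)/y$ and Euler's integrals give
$$\mathcal H_0e^{z\lambda}=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty v^z\Big(\frac1{e^\lambda-v}+\frac1{1+v}\Big)dv=\cot(\pi z)\,e^{z\lambda}-\csc(\pi z).$$
Both sides are analytic in $|z|<\frac12$ with values in $L^2(0,1)$, the singularity at $0$ being removable. Comparing Taylor coefficients shows that $\mathcal H_0\lambda^q$ is a polynomial in $\lambda$ with leading term $\lambda^{q+1}/(\pi(q+1))$. Thus $\mathcal H_0^q1=F_q(\lambda)$, where $F_q$ is a polynomial of degree $q$ with leading coefficient $c_{q+1}$.

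Let $P(i)$ be multiplication by the indicator of $(0,i/n)$. By dilation,
$$\big(P(i)\mathcal H_0\big)^qP(i)1=F_q\Big(\ln\frac{i/n-x}x\Big)\quad\text{on }(0,i/n).\tag{5}$$
Take the chain with $u_0=1$, $\phi_1=I$, $\phi_j=\mathcal H_0$ for $j\ge2$, and $P_j=P$. Its output is (5) with $q=m-1$.

On $I_i$, the logarithm in (5) has absolute value at least $\ln(i-1)$, and all outputs of lower level vanish. So, uniformly for $i>n/\ln n$ and $i'<i$,
$$\|u_m(i)-u_m(i')\|\ge(1-o(1))\,c_m\frac{(\ln n)^{m-1}}{\sqrt n}.\tag{6}$$
There are $(1-o(1))n$ such levels $i$, which proves (a).

For (b), fix $\eta\in(0,1)$ and take $n$ to be $1-\eta$ times the claimed count, rounded down. The right side of (6) is asymptotic to $\varepsilon/\sqrt{1-\eta}$, so it eventually exceeds $\varepsilon$. Let $\eta\to0$. ∎

### A.3 Proof of Theorem 2

The function defining $\Lambda$ tends to infinity at both ends of $(0,\frac12)$. Let $s$ be a minimizer and put $\theta=\pi s$. Stationarity gives $\Lambda=\pi m\tan\theta$. Convexity of the tangent gives $m\ln\sec\theta\le\frac12m\theta\tan\theta=\frac12s\Lambda$. Hence
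$$\sec^m\theta=e^{s\Lambda-A},\qquad A\le s\Lambda\le2A.\tag{7}$$

**Upper bound.** Use (4) with $\rho=\mathbf 1_{[0,1)}$. Direct integration gives $Z:=[\rho]_s^2=1/(s(1-2s))$. By Lemma 1(a),
$$[U_m]_s^2\le Z\sec^{2m}(\pi s).\tag{8}$$
This holds for every $s\in(0,\frac12)$, not only the minimizer.

Let the outputs $z_i=u_m(i)$ be $\varepsilon$-separated, with $n\ge2$. Splitting the double integral that defines the seminorm gives
$$\frac{[U_m]_s^2}Z=\sum_{i<k}\alpha_{ik}\|z_i-z_k\|^2+\sum_i\beta_i\|z_i\|^2,$$
where the coefficients $\alpha_{ik}=\alpha_{ki}$ and $\beta_i$ are nonnegative and do not depend on the $z_i$.

Testing this identity on $\mathbf 1_{[0,1)}$ gives $\sum_i\beta_i=1$. Testing it on $\mathbf 1_{I_i}$ gives, by scaling, $\beta_i+\sum_{k\ne i}\alpha_{ik}=n^{2s-1}$. Therefore $\sum_{i<k}\alpha_{ik}=(n^{2s}-1)/2$ and $\beta_i\le n^{2s-1}$. Since a second moment is at least the variance,
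$$\sum_i\beta_i\|z_i\|^2\ge\sum_{i<k}\beta_i\beta_k\|z_i-z_k\|^2\ge\frac{\varepsilon^2}2(1-n^{2s-1}).$$
Together with (8), this yields $\frac{\varepsilon^2}2n^{2s}(1-\frac1n)\le\sec^{2m}\theta$. Taking logarithms and using (7),
$$\ln n\le\Lambda+\frac1{2s(n-1)}\le\Lambda+\frac{\Lambda}{2A(n-1)}.$$
Either $\ln n\le\Lambda$, or $\Lambda<\ln n\le(n-1)\ln2$. In both cases $\ln n\le\Lambda+\frac{\ln2}{2A}$.

**Lower bound: reduction.** Consider any sequence with $\Lambda\to\infty$ and $A$ bounded away from zero. We may pass to subsequences. If $m$ is constant, then $A\to\infty$ and $\Lambda\sim2A$, so Theorem 1(b) applies.

Assume therefore that $m\to\infty$, and that $A$ is either bounded or tends to infinity. Note that $\Lambda\ge\pi\sqrt{2mA}$, because $\ln\sec\theta\ge\theta^2/2$. We construct linear chains with
$$e^{(1-o(1))\Lambda}\text{ levels and pairwise output distances at least }\sqrt2\,e^{-(1+o(1))A}.\tag{9}$$
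This suffices. For fixed $\eta\in(0,1)$, apply (9) with $(1-\eta)A$ in place of $A$. The distances eventually exceed $\varepsilon$, and $\Lambda(m,(1-\eta)A)\ge(1-\eta)\Lambda(m,A)$. Then let $\eta\to0$.

**Step 1: one stage.** The operator $O=\cos\theta\,I+\sin\theta\,\mathcal H$ is orthogonal on $L^2(\mathbb R)$. Let $T$ be its compression to $L^2(0,\infty)$, and put
$$\|f\|_*^2=\int_0^\infty f(y)^2y^{-2s}dy.$$
The substitution $f(y)=y^{s-1/2}F(-\ln y)$ gives $\|f\|_*=\|F\|_{L^2}$. It turns the compressed Hilbert transform into principal-value convolution with $e^{s\lambda}/(2\pi\sinh(\lambda/2))$. This kernel has Fourier transform $\tan\pi(s-\mathrm i\tau)$, by the standard integral
$$\int_0^\infty\frac{\sinh z\lambda}{\sinh(\lambda/2)}\,d\lambda=\pi\tan\pi z,\qquad|\mathrm{Re}\,z|<\tfrac12.$$
With $b=\tan\theta$, the operator $T$ therefore acts on $F$ by the multiplier
$$\cos\theta+\sin\theta\tan(\theta-\mathrm i\pi\tau)=\frac{\sec\theta}{1+\mathrm ib\tanh\pi\tau}.\tag{10}$$
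This holds first for smooth compactly supported $f$, and then by density for all $f\in L^2(0,\infty)$ with $\|f\|_*<\infty$. In particular, $\|Tf\|_*\le\sec\theta\,\|f\|_*$.

**Step 2: a travelling packet.** Fix a smooth real $G$ supported in $[0,1]$ with $\|G\|_{L^2}=1$. Put $w=\Lambda m^{-1/4}+\sqrt\Lambda$ and $G_w(\lambda)=w^{-1/2}G(\lambda/w)$. Since $\pi mb=\Lambda$,
$$w\to\infty,\qquad w=o(\Lambda),\qquad mb^2/w^2\to0,\qquad mb/w^3\to0.$$
Define, with value zero for $y\le0$,
$$u_0(y)=y^{s-1/2}G_w(-\ln y),\qquad p(y)=y^{s-1/2}G_w(-\ln y-\Lambda).$$
They are supported in $[e^{-w},1]$ and $Y=[e^{-\Lambda-w},e^{-\Lambda}]$, respectively. Also $\|u_0\|_{L^2}\le\|u_0\|_*=\|p\|_*=1$. By (10),
$$\|\cos^m\!\theta\;T^mu_0-p\|_*^2=\frac1{2\pi}\int\Big|\big(1+\mathrm ib\tanh\tfrac{\pi\nu}w\big)^{-m}-e^{-\mathrm i\Lambda\nu/w}\Big|^2|\hat G(\nu)|^2d\nu.$$
For fixed $\nu$,
$$m\log\big(1+\mathrm ib\tanh\tfrac{\pi\nu}w\big)=\mathrm i\Lambda\nu/w+O_\nu\big(mb^2/w^2+mb/w^3\big).$$
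The integrand is at most $4|\hat G|^2$, so the integral tends to zero by dominated convergence.

Right translations do not increase $\|\cdot\|_*$. Hence, for $0\le t\le e^{-2w}$,
$$\|u_0(\cdot-t)-u_0\|_*\le t\|u_0'\|_*\le te^w\big(\tfrac12+\|G'\|_{L^2}/w\big)=o(1).$$
Using $\|Tf\|_*\le\sec\theta\|f\|_*$, we obtain, uniformly in these $t$,
$$T^m[u_0(\cdot-t)]=\sec^m\!\theta\;(p+e_t),\qquad\|e_t\|_*\le\zeta=o(1).\tag{11}$$

**Step 3: the chain.** Take $E_j=L^2(\mathbb R)$, input $u_0$, and $\phi_j=O$ for every $j$. The levels are the multiples $t$ of $e^{-\Lambda}$ in $[0,e^{-2w}]$. There are at least $e^{\Lambda-2w}$ of them. At level $t$, every projection is multiplication by the indicator of $(-t,\infty)$. By translation invariance, the output at the point $x$ is (11) evaluated at $y=x+t$.

Let $t'<t$ be two levels. The output of level $t'$ vanishes where $x+t\in Y$. On $Y$, the unweighted norm is at least $e^{-s(\Lambda+w)}$ times the weighted norm. By (7), the two outputs are therefore at distance at least
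$$(1-\zeta)\,e^{-A-sw},\qquad\text{where }sw\le2Aw/\Lambda=o(A).$$
This proves (9) when $A\to\infty$.

When $A$ is bounded, measure the distance on $x<1-t$ instead. Eventually this set contains the supports of both translates of $p$, which are disjoint. On it, each error term has unweighted norm at most $\zeta$, since $y^{-2s}\ge1$ for $y<1$. By (7), $\sec^m\theta\le e^A$, so the distance is at least
$$\sqrt2\,e^{-A-sw}-2\zeta e^A=(1-o(1))\sqrt2\,e^{-A}.$$
This proves (9) in the remaining case. ∎

### A.4 Proof of Lemma 2

Put $P_j(0)=0$. Let $E_{jk}$ be the span of the $n$ vectors $(P_j(k)-P_j(k-1))u_j(i)$, $1\le i\le n$. For fixed $j$ these spaces are mutually orthogonal, and their sum contains every $u_j(i)$.

Let $\iota_j:E_j\to\mathbb R^{n^2}$ map $E_{jk}$ isometrically into the $k$-th block of $n$ coordinates, and vanish on the orthogonal complement of the sum. Define $\iota_0$ likewise on the span of $u_0$. With $\Pi_r$ the projection onto the first $r$ coordinates,
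$$\iota_jP_j(i)=\Pi_{in}\iota_j,\qquad\iota_j^*\iota_ju_j(i)=u_j(i).$$
So the contractions $C_j=\iota_j\phi_j\iota_{j-1}^*$ and the projections $\Pi_{in}$ reproduce all activations isometrically.

Each $C_j$ is the upper-left block of the orthogonal matrix
$$O_j=\begin{pmatrix}C_j&(I-C_jC_j^T)^{1/2}\\(I-C_j^TC_j)^{1/2}&-C_j^T\end{pmatrix}.$$
For $r\le n^2$, the projection $\Pi_r$ removes the added coordinates. Take $v=(\iota_0u_0,0)$ and $\mathbf W_j=\Sigma O_j$, where $\Sigma$ is diagonal with strictly decreasing entries in $(0,1]$. Then $\mathbf W_j(r)=\Pi_r\Sigma O_j$. The finitely many strict separations persist when $\Sigma$ is close enough to $I$. ∎

### A.5 Proof of Theorem 3

Put $m=3^{L-k+1}$.

**Upper bound.** The matrix $\mathbf H^{k-1}$ does not depend on the rank, and its norm is bounded in terms of $L$. By (1), $\mathbf H^k$ is a sum of two products, each with at most three singular projections. Every later layer is a polynomial of degree three in its input and the transpose of its input.

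So $\mathbf h^L_{N+1}$ is a sum of $O_L(1)$ terms. Each term applies at most $m$ singular projections, interleaved with fixed matrices of norm $O_L(1)$, to a fixed unit vector. After rescaling, each nonconstant term is a linear image of the output of a chain of depth at most $m$.

The square root of the quadratic variation is a seminorm. Hence Theorem 1(a) bounds the quadratic variation of $\mathbf h^L_{N+1}$ over any $n$ increasing ranks by $O_L((1+\ln n)^{2m-2})$. For separated outputs it is at least $(n-1)\varepsilon^2$, and the upper bound follows.

**Lower bound: a positive semidefinite chain.** View $L^2((0,1);\mathbb C)$ as a real Hilbert space and put $R=(I+\mathrm i\mathcal H_0)/2$. Then $R$ is self-adjoint and $0\le R\le I$. For a projection $P$, let $B_q=(PR)^{q-1}P$. These operators are self-adjoint and satisfy
$$B_qRB_qRB_q=B_{3q}.$$

Take $P=P(i)$ as in (5), and $v=1$. By (5), $B_mv$ is a polynomial of degree $m-1$ in $\ln\frac{i/n-x}x$ on $(0,i/n)$, with leading coefficient of modulus $2^{1-m}c_m$. As in (6), for large $n$ at least $n/2$ levels have pairwise distances $\Omega_m((\ln n)^{m-1}/\sqrt n)$.

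Compress $R$ to step functions on a grid refining the $I_i$. The compressions converge strongly as the mesh shrinks, so these distances persist on a fine enough grid. We may thus assume that $R$ acts on $\mathbb R^D$, that $v$ is a unit vector, and that the projections have the form $\Pi_r$.

**Lower bound: the network.** Use $N=D$ demonstrations, and tokens made of blocks $0,\dots,L-k+1$, each of size $D$. Let $c=2^{-1/2}$. Block 0 of the prompt is
$$X=c\,[R^{1/2},v],$$
and the other blocks are zero. Then $\|X\|\le1$ and $X\mathbf MX^T=c^2R$. Layers before $k$ have zero weights.

Let $\Sigma$ be a $D\times D$ diagonal matrix as in A.4. The weights of layer $k$ read only block 0 of a token, denoted $x$:

- $\mathbf W_V$ writes $\Sigma x$ to block 1;
- $\mathbf W_K$ outputs $(\Sigma x,0)$ in blocks 0 and 1;
- $\mathbf W_Q$ outputs $(R\Sigma x,(I-R^2)^{1/2}\Sigma x)$ in blocks 0 and 1.

Each is $\Sigma$ followed by an isometry, so truncation replaces $\Sigma$ by $\Pi_r\Sigma$. In the limit $\Sigma\to I$, layer $k$ writes $c^2B_3X$ to block 1.

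For $j\ge1$, layer $k+j$ reads only block $j$. Its value matrix copies that block to block $j+1$, and its key and query matrices act on it by $I$ and $R$, with a common target block. If block $j$ equals $c^{q-1}B_qX$, then block $j+1$ becomes
$$c^{3q-3}B_q(c^2R)B_qRB_qX=c^{3q-1}B_{3q}X.$$
So the last block of the final query token is $c^mB_mv$.

By continuity, the distances remain $\Omega_L((\ln n)^{m-1}/\sqrt n)$ for $\Sigma$ close to $I$. Taking $n$ to be a small constant multiple of $\varepsilon^{-2}(\ln\frac1\varepsilon)^{2m-2}$ proves the lower bound. ∎

### A.6 Proof of Theorem 4

For $b<a$ we have $P_j(b)P_j(a)=P_j(b)$, and so
$$u_j(a)-u_j(b)=(I-P_j(b))\,u_j(a)+P_j(b)\big(\phi_j(u_{j-1}(a))-\phi_j(u_{j-1}(b))\big).$$
The two terms are orthogonal, and the second has norm at most $\|u_{j-1}(a)-u_{j-1}(b)\|$. Summing squared norms over $j$ gives
$$\|u_m(a)-u_m(b)\|^2\le\mathrm{Drop}(a,b)\le\sum_{j=1}^m\|u_j(a)-u_j(b)\|^2.\tag{12}$$

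**Correctness.** By the first inequality in (12), the output of every unvisited level is within $\varepsilon$ of the output of a visited one. The same then holds for their scores.

**Number of passes.** Suppose $\nu\ge2$ levels are visited, and restrict the chain to them. The second inequality in (12) gives
$$(\nu-1)\varepsilon^2\le S_1+\dots+S_m.$$
For fixed $m$, Theorem 1(a) bounds the right side by $(1+o(1))c_m^2(\ln\nu)^{2m-2}$ as $\nu\to\infty$. Theorem 1(b) then yields $\nu\le(1+o(1))K_m(\varepsilon)$.

For general $m$, use the step functions in (8). For $h\le1/\nu$ we have $\omega_j(h)^2\ge hS_j$, and so $[U_j]_s^2\ge S_j\nu^{2s-1}/(1-2s)$. By (8), $S_j\le s^{-1}\nu^{1-2s}\sec^{2j}(\pi s)$. Consequently,
$$\nu^{2s}\le\frac{2m}{s\varepsilon^2}\sec^{2m}(\pi s)\qquad\text{for every }0<s<\tfrac12.$$
For large $m$, the choice $s=\sqrt{(\ln m)/m}$ gives $\ln\nu=O(\sqrt{m\ln m})$.

**Lower bound.** Take a chain with exactly $n=K_m(\varepsilon)\ge2$ levels and minimum output distance $\varepsilon'>\varepsilon$. The score
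$$z\mapsto\max\{0,\ \varepsilon'-\|z-u_m(i)\|\}$$
is 1-Lipschitz. It equals $\varepsilon'$ at level $i$ and zero at all other levels.

Answer every evaluation with zero. If the procedure stops after at most $n-2$ evaluations, some level $i$ is neither evaluated nor returned. The score attached to that level agrees with all the answers, and the procedure misses its optimum by $\varepsilon'>\varepsilon$. ∎
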